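# Distributed Finite-Time Observers for LTI Systems with Locally Known Sensors: Exact Communication Costs and the Value of Revisiting a Node

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-time distributed observers that follow a Hamiltonian walk are built on a canonical form that depends on all the sensors. We ask how many real numbers must be transmitted when each agent knows only its own output matrix, and whether it pays to visit a node twice. Measurements are noise-free, messages are continuously differentiable functions of the data, and the output matrices are generic in linear classes invariant under the symmetries of the plant. For every plant we find the least traffic that gives the state to all agents, across a two-way cut with strongly connected sides. On a line of non-redundant sensors, one observer attains this minimum on every link. For identical cyclic subsystems, observed along a line through a minimal number of unstructured outputs, we find the exact cost for every number of passes. Revisits can reduce the load of a link from at least $n^{3/2}/4$ to at most $5n/4$, where $n$ is the order of the plant.

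## I. Introduction

This paper deals with distributed state estimation (DSE) for a linear time-invariant (LTI) plant whose outputs are spread over a network. Ortega, Nuño and Bobtsov [1] seek finite convergence time (FCT) by treating the initial state as a constant parameter. Each agent estimates one block of it, and the estimates travel along a Hamiltonian walk. Since only constants need to be communicated, it makes sense to count them.

The blocks come from the multisensor observable canonical form of [2], which is computed from the output matrices of all agents. Suppose instead that each matrix is known only to its owner. How much must the agents then say about their sensors? Moreover, [1] regards repeated visits to a node as a possible inconvenience. Can they be useful?

We answer these questions in the model of Section II.

**R1.** Across a two-way cut with strongly connected sides, giving the state to all agents costs the dimensions of the two unobservable subspaces plus an overhead $\eta$. We give a rank formula for $\eta$, valid for every Jordan structure (Proposition 1).

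**R2.** On a line of non-redundant sensors, consider two Jordan blocks with the same eigenvalue and sizes $a,b$, observed on opposite sides of a link. With one round trip, they add $\min\{a,b\}$ to the cost of the link. With unrestricted revisits, they add one if $a=b$, and nothing otherwise (Proposition 2).

**R3.** For identical cyclic subsystems on a line, with a minimal number of unstructured outputs, we find the cost of $j$ passes. A pole of multiplicity $\nu_\lambda$ enters the overhead through $\lceil \nu_\lambda/j\rceil$ (Proposition 3).

These results relate to earlier work as follows.

**C1.** The observers of [2], the recent Jordan-form design [3], and the design from local information [4] converge asymptotically and communicate indefinitely. They do not address the minimum cost of exact reconstruction.

**C2.** The model of differentiable real messages is due to Abelson [5]. Luo and Tsitsiklis [6] proved a quadratic lower bound for computing an entry of a matrix inverse, for a restricted class of protocols. Vempala, Wang and Woodruff [7] determined the bit complexity of distributed linear equations up to logarithmic factors. These results concern unstructured matrices. Here the equations inherit the Jordan structure of the plant, and this is what makes revisits valuable. To our knowledge, R1–R3 are new.

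**C3.** Our observers reuse one set of coefficients for many right-hand sides, as in the lifting methods of Moenck–Carter [8] and Dixon [9]. The lower bounds use an observation on matrices of constant rank that goes back to Flanders [10], and trace orthogonality as used for nilpotent spaces in [11]. The main step is to show that the number of passes of any protocol bounds a nilpotency index.

Section II states the problem and Section III defines $\eta$. The main results are proved in Section IV, discussed in Section V and illustrated in Section VI.

## II. Problem Formulation and the Local Regression

### A. The DSE problem with locally known sensors

Consider
$$\dot x=Ax,\qquad y^{(i)}=C_ix,\qquad i=1,\dots,N,$$
with $x\in\mathbb R^n$, $y^{(i)}\in\mathbb R^{m_i}$ and $\theta:=x(0)$. The agents are the nodes of a directed graph. As in [1], there are two objectives.

**O1.** A given agent reconstructs $x$ in finite time.

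**O2.** Every agent reconstructs $x$ in finite time.

Since $x(t)=e^{At}\theta$, both amount to finding $\theta$. All agents know $A$, the time, the graph, and classes $\mathcal C_i$ containing the matrices $C_i$. Only agent $i$ knows $C_i$ itself. Put $\mathcal Z:=\{X\in\mathbb R^{n\times n}:XA=AX\}$.

**Assumption 1.** Each $\mathcal C_i$ is a linear subspace of $\mathbb R^{m_i\times n}$ with $\mathcal C_i\mathcal Z\subset\mathcal C_i$. The pair $(C,A)$ is observable for some $C=\operatorname{col}(C_1,\dots,C_N)$ in $\mathcal C:=\prod_i\mathcal C_i$.

The assumption holds throughout. It allows *unstructured* sensors, $\mathcal C_i=\mathbb R^{m_i\times n}$. It also allows $\mathcal C_i=\bar C_i\mathcal Z$, where an arbitrary nominal sensor is known up to a symmetry of the plant.

*Generic* means outside a proper algebraic subset of $\mathcal C$. All dimensions and Jordan structures below are determined by ranks of matrices polynomial in $C$, and we always mean their generic values.

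### B. Local regression and protocols

Let $\mathcal O(C):=\operatorname{col}(C,CA,\dots,CA^{n-1})$ and $\mathcal N_i:=\ker\mathcal O(C_i)$. With $\Psi_i=C_ie^{At}$, agent $i$ can run the filters used in [1],
$$\dot Y_i=-Y_i+\Psi_i^\top y^{(i)},\qquad \dot\Omega_i=-\Omega_i+\Psi_i^\top\Psi_i,$$
from zero initial conditions. Then $Y_i=\Omega_i\theta$, and $\ker\Omega_i(t)=\mathcal N_i$ for $t>0$. After any positive time, the agent therefore knows
$$z_i:=\mathcal O(C_i)\theta=\mathcal O(C_i)\Omega_i^\dagger Y_i.$$
By the Cayley–Hamilton theorem, $z_i$ determines the whole signal $y^{(i)}$. Hence $(C_i,z_i)$ is all the local information the agent will ever have.

**Definition 1.** A *protocol* is a fixed finite sequence of transmissions, each of one real number along one arc. Each transmitted number, and each final estimate, is a $C^1$ function, defined on an open set, of the agent's data $(C_i,z_i)$ and the numbers it has received. The protocol *works* at $(C,\theta)$ if the required estimates equal $\theta$.

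Differentiability prevents several numbers from being packed into the digits of one.

**Definition 2.** The *cost* of an objective on a set of arcs is $M$ if both of the following hold.

- Every protocol that works on some nonempty open subset of $\mathcal C\times\mathbb R^n$ makes at least $M$ transmissions on these arcs.
- Some protocol with $M$ such transmissions works for generic $C$ and all $\theta$.

A *cut* partitions the agents into nonempty sides $L$ and $R$. For O1, the given agent is in $R$. We write $C_L,C_R$ for the stacked output matrices and $\mathcal N_L,\mathcal N_R$ for their unobservable subspaces, so $\mathcal N_L\cap\mathcal N_R=0$.

Transmissions from $L$ to $R$ are *forward*, and those from $R$ to $L$ are *backward*. A *pass* is a maximal run of forward transmissions among those crossing the cut.

## III. The Jordan Structure Seen from a Cut

Fix an eigenvalue $\lambda$ of $A$ and put $B:=A-\lambda I$. Subspaces are complexified whenever an eigenvalue is fixed. Define
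$$E^h:=\ker B\cap\operatorname{Im}B^h,\qquad S_L:=E^0\cap\mathcal N_L,\qquad S_R:=E^0\cap\mathcal N_R.$$
The spaces $E^h$ decrease from the eigenspace $E^0$ to $E^n=0$. Set
$$\begin{aligned}
\ell_h&:=\dim[S_L\cap(S_R+E^h)]-\dim[S_L\cap E^{h+1}],\\
r_h&:=\dim[S_R\cap(S_L+E^h)]-\dim[S_R\cap E^{h+1}],\\
d_h&:=\dim[S_L\cap(S_R+E^{h+1})]-\dim[S_L\cap E^{h+1}].
\end{aligned}$$
The number $d_h$ is the dimension of the intersection of the images of $S_L$ and $S_R$ in $E^0/E^{h+1}$, so it is symmetric in the two sides. The *overhead* of the cut is
$$\eta:=\sum_\lambda\sum_{h=0}^{n-1}(\ell_hr_h-d_h^2),\tag{1}$$
where $\lambda$ runs over the distinct complex eigenvalues.

Let $K_L\subset\mathcal N_L$ and $K_R\subset\mathcal N_R$ be real subspaces. A linear map $P:K_L\to K_R$ is *liftable* if some $X\in\mathcal Z$ satisfies
$$Xu-Pu\in\mathcal N_L\qquad\text{for all }u\in K_L.\tag{2}$$
Liftable maps $Q:K_R\to K_L$ are defined by exchanging the sides. Such maps describe how a symmetry of the plant can tilt one unobservable subspace towards the other.

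**Lemma 1.** For generic $C$, there are subspaces $K_L,K_R$ and linear spaces $\mathcal P,\mathcal Q$ of liftable maps such that the bilinear form $\operatorname{tr}(PQ)$ has rank $\eta$ on $\mathcal P\times\mathcal Q$.

*Proof.* Any two finite filtrations of a vector space have a common adapted basis. Choose one for the filtrations $S_L\cap E^h$ and $S_L\cap(S_R+E^h)$ of $S_L$. To each basis vector $e$ attach the integer interval $[\alpha(e),\beta(e)]$, where
$$\alpha(e):=\max\{h:e\in E^h\},\qquad \beta(e):=\max\{h:e\in S_R+E^h\}.$$
Choose basis vectors $f$ of $S_R$, with their intervals, symmetrically. Take the bases real for real $\lambda$, and conjugate for conjugate eigenvalues.

The numbers $\ell_h$ and $r_h$ count the intervals of each side that contain $h$. On either side, $d_h$ counts those containing both $h$ and $h+1$. A nonempty integer interval has one more point than it has consecutive pairs. Consequently,
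$$\eta=\sum_\lambda\#\{(e,f):\text{the intervals of }e\text{ and }f\text{ meet}\}.\tag{3}$$

Take such a pair and put $h=\alpha(e)$. Since $h\le\beta(f)$, there is $f'\in E^h$ with $f'-f\in S_L$. Extend the basis of $S_L$ to a basis of $E^0$ adapted to the spaces $E^k$, and then to a Jordan basis of $A$. Let the chain of $e$ be $\xi,B\xi,\dots,B^h\xi=e$, and write $f'=B^h\xi'$.

Define $XB^k\xi:=B^k\xi'$ for $0\le k\le h$, and let $X$ vanish on all other chains. Since $B^{h+1}\xi'=0$, the complex matrix $X$ commutes with $A$. It satisfies (2) for the map that sends $e$ to $f$ and the other basis vectors to zero.

Let $K_L,K_R$ consist of the real vectors in $\bigoplus_\lambda S_L$ and $\bigoplus_\lambda S_R$. Let $\mathcal P$ consist of the real maps in the complex span of these elementary maps $e\mapsto f$. Taking real parts in (2) shows that they are liftable. Define $\mathcal Q$ likewise from the maps $f\mapsto e$. The two families of elementary maps are dual under the trace, so the rank is (3). ∎

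Three cases of (1) are worth recording.

1. If $A$ is diagonalizable, then $E^1=0$ and $\eta=\sum_\lambda\dim S_L\dim S_R$.
2. The same formula holds for unstructured sensors and any $A$. By genericity, $S_L\cap E^h\ne0$ implies $S_L+E^h=E^0$, and likewise for $S_R$. Thus all pairs in (3) meet.
3. If $\mathbb R^n=\mathcal N_L\oplus\mathcal N_R$, each $E^h$ splits accordingly. Then $d_h=0$, while $\ell_h$ and $r_h$ count the Jordan blocks of eigenvalue $\lambda$ and size $h+1$ in $\mathcal N_L$ and $\mathcal N_R$.

## IV. The Exact Cost of Finite Convergence Time

### A. A constraint on every protocol

All the lower bounds come from the following lemma.

**Lemma 2.** Suppose that a protocol for O1 or O2 works on a nonempty open set, with $M$ transmissions across a cut and at most $j$ passes. There is a generic $C$ with the following property. For any $K_L,K_R$ and any linear spaces $\mathcal P,\mathcal Q$ of liftable maps, there are subspaces $\mathcal P_0\subset\mathcal P$, $\mathcal Q_0\subset\mathcal Q$ and $U\subset\mathcal N_L$ such that
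$$M\ge\dim\mathcal N_L+\dim\mathcal N_R-\dim U+\operatorname{codim}\mathcal P_0+\operatorname{codim}\mathcal Q_0,\tag{4}$$
$$(PQ)^j=0,\qquad P(U\cap K_L)=0\qquad\text{for all }P\in\mathcal P_0,\ Q\in\mathcal Q_0.\tag{5}$$
For O2, $U=0$. If all forward transmissions precede all backward ones, then $\mathcal P_0=0$.

*Proof. Step 1: invisible directions.* Write $w=(C_L,C_R,\theta)$. Let $\delta_L(w):=(C_L,\mathcal O(C_L)\theta)$ be the data of side $L$, and define $\delta_R$ likewise. Let $\mu_1(w),\dots,\mu_M(w)$ be the numbers crossing the cut. After composing the operations inside $L$, each forward number has the form
$$\mu_k=f_k(\delta_L,\mu_1,\dots,\mu_{k-1})$$
with $f_k$ of class $C^1$. Backward numbers have the same form with $\delta_R$.

With $D$ denoting the differential in $w$, put
$$Z_k^L:=\ker D(\delta_L,\mu_1,\dots,\mu_k),\qquad Z_k^R:=\ker D(\delta_R,\mu_1,\dots,\mu_k).$$
Let $U_k$ and $V_k$ be their respective projections on the $\theta$ component. Then $U_0=\mathcal N_L$ and $V_0=\mathcal N_R$.

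A forward transmission leaves $Z^L$ unchanged and lowers $\dim Z^R$ by at most one. The symmetric statement holds for a backward transmission. Since side $R$ outputs $\theta$, we have $V_M=0$. Put $U:=U_M$, which likewise vanishes for O2.

Stack the partial derivatives of the forward functions $f_l$, $l\le k$, with respect to the two components of $\delta_L$. Call the resulting linear maps $F_k$ and $G_k$. They depend on $w$ only through $(\delta_L,\mu_1,\dots,\mu_k)$. On variations $\tilde C$ of $C_L$, define
$$J_k\tilde C:=F_k\tilde C+G_k\mathcal O(\tilde C)\theta.$$
The chain rule and induction on $k$ give
$$(\tilde C,0,v)\in Z_k^R\iff v\in\mathcal N_R\ \text{ and }\ J_k\tilde C+G_k\mathcal O(C_L)v=0.\tag{6}$$

A continuous matrix function has locally constant rank on an open dense set. We can therefore fix $w$, with $C$ generic, near which all the maps $J_k$ and $D(\delta_L,\mu_1,\dots,\mu_k)$, and their counterparts for $R$, have constant rank. Choose lifts $X_P$ linearly in $P$. By Assumption 1, $C_LX_P$ is an allowed variation. Set
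$$\mathcal P_0:=\{P\in\mathcal P:J_M(C_LX_P)=0\},$$
and define $\mathcal Q_0$ symmetrically.

*Step 2: counting.* By (6) and $V_M=0$, the number of forward transmissions is at least
$$\dim Z_0^R-\dim Z_M^R=\dim\mathcal N_R+\operatorname{rank}J_M\ge\dim\mathcal N_R+\operatorname{codim}\mathcal P_0.$$
The same count for $Z^L$, whose final projection is $U$, gives at least $\dim\mathcal N_L-\dim U+\operatorname{codim}\mathcal Q_0$ backward transmissions. This proves (4).

*Step 3: triangularity.* We claim that, for all $k$, $P\in\mathcal P_0$ and $Q\in\mathcal Q_0$,
$$P(U_k\cap K_L)\subset V_k,\qquad Q(V_k\cap K_R)\subset U_k.\tag{7}$$
Let $u\in U_k\cap K_L$. By the constant rank theorem, there is a $C^1$ curve $w(\epsilon)$ through $w$ on which $(\delta_L,\mu_1,\dots,\mu_k)$ is constant and $\theta'(0)=u$. Along this curve $F_k$ and $G_k$ are constant. Hence $J_k$ is $C^1$ in $\epsilon$, and its derivative at zero is $\tilde C\mapsto G_k\mathcal O(\tilde C)u$.

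The derivative of a matrix curve of constant rank maps the kernel into the image. To see this, extend a kernel vector to a $C^1$ curve of kernel vectors and differentiate. Apply this fact to $C_LX_P\in\ker J_M\subset\ker J_k$. Using $X_PA=AX_P$ and (2), we get
$$G_k\mathcal O(C_L)Pu=G_k\mathcal O(C_LX_P)u\in\operatorname{Im}J_k.$$
By (6), $Pu\in V_k$. The second inclusion in (7) is symmetric.

*Step 4: passes.* If a pass consists of transmissions $k+1,\dots,k'$, then $U_k=U_{k'}$. By (7),
$$PQ(V_k\cap K_R)\subset V_{k'}\cap K_R.$$
Outside the passes $V_k$ does not change. Since $V_0\supset K_R$ and $V_M=0$, we obtain $(PQ)^j=0$. Taking $k=M$ in (7) gives the rest of (5).

Finally, suppose that the forward transmissions are the first $k$. Then $U_k=\mathcal N_L$ and $V_k=0$, so (7) gives $\mathcal P_0=0$. ∎

### B. The cost of a cut

**Proposition 1.** Suppose that each side of a cut induces a strongly connected subgraph, and that arcs cross in both directions. The cost of O2 on the crossing arcs is
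$$\boxed{\dim\mathcal N_L+\dim\mathcal N_R+\eta.}$$
Objective O1 needs at least $\dim\mathcal N_R+\eta$ crossing transmissions, and one pass attains this bound if $A$ is diagonalizable. Both lower bounds hold for every cut of every graph.

*Proof. Lower bounds.* Apply Lemma 2 to the spaces of Lemma 1. By (5), $\operatorname{tr}(PQ)=0$ on $\mathcal P_0\times\mathcal Q_0$. Two subspaces that are orthogonal under a form of rank $\eta$ have codimensions summing to at least $\eta$. Both bounds now follow from (4).

For the construction, the agents on each side share everything they know. We treat each generalized eigenspace separately. For a conjugate pair we treat one member, sending each complex number as two reals.

Call a list of linear functionals a *staircase* for subspaces $(W_L,W_R)$ if each functional vanishes on the part of $W_L$, or on the part of $W_R$, that is annihilated by all earlier functionals. The corresponding side *owns* that functional.

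*Step 1: intersecting two subspaces.* Suppose the sides know subspaces $W_L,W_R$ of a common coordinate space, of dimensions $\ell,r$, whose intersection $W$ has dimension $d$.

Written as a graph over $\ell$ coordinates, $W_L$ is defined by equations with $\ell$ free coefficients each. Some $r-d$ of them cut $W_R$ down to $W$. Side $L$ sends these, and $R$ learns $W$. Similarly, $R$ returns $\ell-d$ equations of $W$, with $d$ free coefficients each, that cut $W_L$ down to $W$. The total is
$$(r-d)\ell+(\ell-d)d=\ell r-d^2.$$
Both sides now know a staircase with common kernel $W$: the equations sent by $L$, followed by a basis of the annihilator of $W$, which $R$ owns.

*Step 2: the eigenspace.* Put $T^h:=(S_L+E^h)\cap(S_R+E^h)$, so $T^0=E^0$ and $T^n=0$. Suppose both sides know a staircase on $E^0$ for $(S_L,S_R)$ with common kernel $T^h$. For $h=0$ the empty list will do.

In $T^h/E^{h+1}$, the images of $S_L\cap T^h$ and $S_R\cap T^h$ have dimensions $\ell_h$ and $r_h$. Their intersection is $T^{h+1}/E^{h+1}$, of dimension $d_h$. Apply Step 1, extend the resulting functionals to $E^0$ by a common rule, and append them. The common kernel becomes $T^{h+1}$.

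This produces a staircase $\phi_1,\dots,\phi_K$ on $E^0$ with common kernel zero. Over all eigenvalues, it takes exactly $\eta$ real transmissions.

*Step 3: the generalized eigenspace.* Extend the $\phi_k$ to $\ker B^n$ and form the list
$$\phi_1B^p,\dots,\phi_KB^p,\qquad p=n-1,n-2,\dots,0.$$
By downward induction, the functionals with exponent greater than $p$ have common kernel $\ker B^{p+1}$. The map $B^p$ sends $\mathcal N_L\cap\ker B^{p+1}$ into $S_L$, and similarly for $R$. Therefore the owner of $\phi_k$ owns $\phi_kB^p$. The new list is a staircase for the components of $\mathcal N_L,\mathcal N_R$ in $\ker B^n$, with common kernel zero. It requires no further communication.

*Step 4: the state.* The sides evaluate this list, in order, on the component $\theta_\lambda$ of $\theta$ in $\ker B^n$. An owner can compute the next value from its data and the earlier values. It sends the value only if the other side is not also an owner. Each transmission lowers by one the dimension of the receiver's affine set of possible states. This step therefore uses $\dim\mathcal N_L+\dim\mathcal N_R$ real transmissions in all.

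If $A$ is diagonalizable, only $h=0$ contributes, and $d_0=0$. For O1 it suffices that $L$ send its $r_0$ equations and their values, for each eigenvalue. This takes one pass and $\eta+\dim\mathcal N_R$ numbers.

It remains to fix the schedule in advance. Every operation above is Gaussian elimination with coefficients independent of $\theta$. Perform it once over the field of rational functions of $C$, using reduced echelon bases for shared subspaces, and record the pivots and selected equations. These choices are valid wherever none of the finitely many pivots vanishes. We obtain a rational protocol that works for generic $C$ and all $\theta$. ∎

The same convention on pivots applies in the constructions below.

### C. All the links of a line at once

Let the graph be the line $1\leftrightarrow2\leftrightarrow\cdots\leftrightarrow N$. Link $i$ defines the cut $L=\{1,\dots,i\}$. Call the sensors *non-redundant* if $\sum_i\operatorname{rank}\mathcal O(C_i)=n$.

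In that case $\mathbb R^n$ is the direct sum of the invariant subspaces $\mathcal X_i:=\bigcap_{k\ne i}\mathcal N_k$, and $\mathcal N_i=\bigoplus_{k\ne i}\mathcal X_k$. The restriction of $A$ to $\mathcal X_i$ is similar to the diagonal block $A_{ii}$ of the canonical form used in [1]. In particular, $\mathbb R^n=\mathcal N_L\oplus\mathcal N_R$.

Consider all pairs formed by a complex Jordan block in $\mathcal N_L$ and one in $\mathcal N_R$ with the same eigenvalue. With $a,b$ denoting their sizes, put
$$\eta_i:=\#\{\text{pairs with }a=b\},\qquad \sigma_i:=\sum_{\text{pairs}}\min\{a,b\}.$$

**Proposition 2.** For non-redundant sensors on a line, link $i$ has the following costs.

(a) O2 costs $n+\eta_i$.

(b) If all forward transmissions on the link must precede all backward ones, O2 costs $n+\sigma_i$, and O1 at agent $N$ costs $\dim\mathcal N_R+\sigma_i$.

In each case, one protocol attains the cost on all links simultaneously.

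*Proof.* We first describe a *sweep* over a commutative ring. Suppose agent $i$ knows a matrix $H_i$ and the vector $H_i\xi$, where $H=\operatorname{col}(H_i)$ is square of order $g$. Let $q_i$ be the number of rows held by agents $1,\dots,i$. Assume that the leading principal minors of orders $q_i$ are invertible. The first $q_i$ equations then reduce to
$$[\,I\ \ \Gamma_i\,]\xi=\zeta_i.\tag{8}$$
Agent $i$ sends $(\Gamma_i,\zeta_i)$ to agent $i+1$, who computes the next such pair. Agent $N$ obtains $\xi$. On the way back, agent $i$ receives the last $g-q_i$ entries of $\xi$ and recovers the others from (8).

Link $i$ thus carries $q_i(g-q_i)$ coefficients, $q_i$ forward values and $g-q_i$ backward values. Later sweeps with the same $H$ need not repeat the coefficients.

(a) The lower bound follows from Proposition 1 and the third case in Section III.

For the upper bound, fix $\lambda$. The space $E^h/E^{h+1}$ is the direct sum of the images of the spaces $E^h\cap\mathcal X_i$. Agent $i$ forms a matrix $H_i^h$ of full row rank whose kernel is the image of $E^h\cap\mathcal N_i$. The stacked matrix $H^h$ is square and invertible. Choose coordinates in which it is the identity at one generic $C$. Its leading minors are then generically nonzero. By the count above, its coefficients take $\ell_hr_h$ numbers on a link, which sums to $\eta_i$.

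Suppose all agents know a vector $\hat\theta\in\ker B^n$ such that, for some $h\ge p$,
$$B^p(\theta_\lambda-\hat\theta)\in E^h.\tag{9}$$
Agent $i$ knows this vector modulo $\mathcal N_i$, hence modulo $\mathcal N_i\cap E^h$. So it knows $H_i^h\xi$, where $\xi$ is the class of the vector in $E^h/E^{h+1}$. One sweep gives $\xi$ to everybody. Since $E^h\subset\operatorname{Im}B^p$, the agents can correct $\hat\theta$ by a fixed linear rule so that (9) holds with $h+1$.

Start with $\hat\theta=0$ and $p=h=n-1$. When $h$ reaches $n$, we have $B^p(\theta_\lambda-\hat\theta)=0$. If $p=0$ we are done. Otherwise (9) holds with both indices equal to $p-1$, and we continue.

The matrix $H^h$ is used $h+1$ times. Since $\sum_h(h+1)\dim(E^h/E^{h+1})=\dim\ker B^n$, the values take $n$ real transmissions on each link.

(b) The maps $P:\mathcal N_L\to\mathcal N_R$ with $PA=AP$ form a space $\mathcal P$ of dimension $\sigma_i$, by the classical formula for this matrix equation [12, Ch. VIII]. They are liftable: extend them by zero on $\mathcal N_R$. Lemma 2, with $\mathcal Q=0$, gives $\mathcal P_0=0$, and (4) yields both lower bounds.

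For the upper bounds, fix one generic $\bar C$, with subspaces $\bar{\mathcal N}_L,\bar{\mathcal N}_R$. For generic $C$, $\mathcal N_L$ is complementary to $\bar{\mathcal N}_R$, so
$$\theta+\mathcal N_L=\{u+Pu+v:u\in\bar{\mathcal N}_L\},$$
where $v\in\bar{\mathcal N}_R$ and $P:\bar{\mathcal N}_L\to\bar{\mathcal N}_R$. Invariance gives $PA=AP$. Agent $i$ sends $(P,v)$ using $\sigma_i+\dim\mathcal N_R$ numbers. Agent $i+1$ intersects this affine set with its own and continues. For O2, the $\bar{\mathcal N}_L$ component of $\theta$ is then returned on each link. ∎

### D. The cost of $j$ passes

For identical subsystems we can determine every cost between the two extremes of Proposition 2. Let $A=I_g\otimes A_0$, where $A_0$ has order $\nu$, so $n=g\nu$. Assume $A_0$ is *cyclic*, that is, its characteristic polynomial
$$\chi(s)=\prod_\lambda(s-\lambda)^{\nu_\lambda}$$
is also its minimal polynomial. This plant needs at least $g$ scalar outputs to be observable.

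**Proposition 3.** Let this plant be observed on a line by unstructured sensors, with $m_i\ge1$ and $\sum_im_i=g$. For link $i$ and an integer $j\ge1$, put
$$q:=m_1+\dots+m_i,\qquad c_j:=\sum_\lambda\left\lceil\frac{\nu_\lambda}{j}\right\rceil.$$
Among protocols with at most $j$ passes on that link, its cost is
$$\boxed{n+c_j(q-1)(g-q)\quad\text{for O1 at agent }N,\qquad n+c_j\,q(g-q)\quad\text{for O2}.}$$
For each objective, one protocol attains these costs on all links simultaneously.

*Proof.* Identify $\mathbb R^n$ with $\mathbb K^g$, where $\mathbb K:=\mathbb R[s]/(\chi)$, so that $A$ is multiplication by $s$. For a monic polynomial $\psi$, let $\tau_\psi(a)$ be the coefficient of $s^{\deg\psi-1}$ in $a\bmod\psi$. The form $\tau_\psi(ab)$ is nondegenerate on $\mathbb R[s]/(\psi)$.

It follows that $C_i\xi=\tau_\chi(H_i\xi)$, entry by entry, for a unique $H_i\in\mathbb K^{m_i\times g}$. It also follows that knowing $z_i$ is equivalent to knowing $H_i\theta$. Generically, all leading minors of $H=\operatorname{col}(H_i)$ are invertible in $\mathbb K$. Then $\mathcal N_L\cong\mathbb K^{g-q}$ and $\mathcal N_R\cong\mathbb K^q$ are complementary. Define the real polynomial
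$$\psi(s):=\prod_\lambda(s-\lambda)^{\lceil\nu_\lambda/j\rceil}.$$
It has degree $c_j$ and satisfies $\psi\mid\chi\mid\psi^j$.

*Upper bounds.* Factor $\chi=\psi_1\cdots\psi_j$ into real monic divisors of $\psi$, with $\psi_j=\psi$. Some factors may equal one. Put $\pi_k:=\psi_1\cdots\psi_{k-1}$ and expand
$$\theta=\sum_{k=1}^j\pi_k\theta_k,\qquad \deg\theta_k<\deg\psi_k.$$
Once agent $i$ knows $\theta_1,\dots,\theta_{k-1}$, it obtains $H_i\theta_k\bmod\psi_k$ from
$$H_i\Big(\theta-\sum_{l<k}\pi_l\theta_l\Big)\equiv\pi_kH_i\theta_k\pmod{\pi_k\psi_k}.$$
A sweep over $\mathbb R[s]/(\psi_k)$ then gives $\theta_k$ to everybody.

All $j$ sweeps can use the coefficients $\Gamma_i\bmod\psi$. These are sent once, in the first pass, as $c_jq(g-q)$ reals. The values take $g\sum_k\deg\psi_k=n$ reals. For O1 the last return trip is omitted, which saves $c_j(g-q)$.

*Lower bounds.* Apply Lemma 2 with $K_L=\mathcal N_L$, $K_R=\mathcal N_R$, and with $\mathcal P,\mathcal Q$ the spaces of all $\mathbb K$-linear maps. These are liftable, as in Proposition 2(b).

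Take $P\in\mathcal P_0$ and $Q\in\mathcal Q_0$, and represent $PQ$ by a $q\times q$ polynomial matrix $\Lambda(s)$. By (5), $\chi$ divides every entry of $\Lambda(s)^j$. As $s\to\lambda$, all eigenvalues of $\Lambda(s)$ are therefore $O(|s-\lambda|^{\nu_\lambda/j})$. So is its trace, which is a polynomial and must vanish at $\lambda$ to order at least $\lceil\nu_\lambda/j\rceil$. Hence $\psi$ divides $\operatorname{tr}\Lambda$.

Thus $\mathcal P_0$ and $\mathcal Q_0$ are orthogonal under the real bilinear form $\tau_\psi(\operatorname{tr}_{\mathbb K}PQ)$, whose rank is $c_jq(g-q)$. Consequently,
$$\kappa:=\operatorname{codim}\mathcal P_0+\operatorname{codim}\mathcal Q_0\ge c_jq(g-q).$$
For O2, the claim follows from (4).

For O1, every $P\in\mathcal P_0$ vanishes on $U$. Applying $\tau_\chi$ to each row identifies $\mathcal P$ with the $q$-tuples of real functionals on $\mathcal N_L$. The elements of $\mathcal P_0$ give tuples that vanish on $U$, so $\kappa\ge q\dim U$. By (4),
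$$M\ge n+\kappa-\dim U\ge n+\Big(1-\frac1q\Big)\kappa\ge n+c_j(q-1)(g-q).\qquad∎$$

## V. Discussion and Extensions

### A. Discussion

**D1.** If $C$ is known to everybody, Step 4 of Proposition 1 suffices. It is also optimal, by the dimension count in Lemma 2. Thus $\eta$ is exactly the price of not knowing the other side's sensors. It vanishes when $A$ is cyclic, since each eigenspace is then a line and $S_L\cap S_R=0$.

**D2.** The canonical form assigns one block to each agent. The observer of Proposition 1 is also triangular, but each side may own several interleaved blocks. Returning part of the state lets an agent cancel coefficients that it would otherwise have to transmit.

**D3.** The convergence time is the duration of the local regression plus that of finitely many transmissions. Delays affect neither exactness nor cost, because the messages are constants.

**D4.** The lower bounds need correctness only on an arbitrarily small open set. Approximate prior knowledge of the sensors therefore does not reduce the cost. Neither do clipping or branching, provided the scheme has a fixed schedule and is $C^1$ on some open set.

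### B. Limitations and possible extensions

**E1.** We count exact real numbers. No claim is made about bits, sensitivity to noise, or links carrying continuous-time signals. The protocols may be ill-conditioned near the excluded algebraic set.

**E2.** For redundant sensors, or graphs other than a line, we do not claim that the bounds for different cuts can be attained together. We also leave open the exact cost of $j$ passes when one eigenvalue has Jordan blocks of different sizes.

## VI. Numerical Examples

Take $N=g=20$ agents with one unstructured output each, and $\chi=(s+1)^4$, so $n=80$. On the middle link $q=10$, and Proposition 3 gives the following costs.

| Passes allowed | O1 | O2 |
|---|---:|---:|
| 1 | 440 | 480 |
| 2 or 3 | 260 | 280 |
| 4 or more | 170 | 180 |

The advantage of revisits is unbounded. Let $N=g=\nu$ be even, again with one output per agent, and let $\chi=(s+1)^\nu$, so $n=g^2$. For O1 along the Hamiltonian path, the middle link must carry
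$$\frac{n^{3/2}}4+\frac n2$$
numbers. Along a walk that makes $\sqrt n$ passes, the same link carries only
$$\frac{5n}4-\frac{\sqrt n}2,$$
and no further revisit lowers this number.
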